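# With Many Tasks, the Savings from Low Rank and Sparsity Multiply: Polynomial-Time Multi-task Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task linear regression, a parameter matrix of rank $r$ costs about $r$ samples per task, and $s$-sparse tasks cost about $s$. We show how to use both structures at once. Let the $p\times T$ parameter matrix have rank at most $r$, at most $s$ nonzeros per task and at most $b$ nonzeros per feature, and put

$$\Phi=\min\Big\{sT,\ bp,\ r\big[s+b+\min(s,\sqrt p)\min(b,\sqrt T)\big]\Big\}.$$

For Gaussian features with a known, well-conditioned covariance, our polynomial-time algorithm learns all but a small fraction of the tasks from $n\approx 1+\Phi/T$ samples each. At noise level $\sigma$, its total squared error on these tasks is about $\sigma^2\Phi/n$. Both bounds hide logarithms of the dimensions and the accuracy. No cluster structure, incoherence or signal strength is assumed. If each feature is used by at most a fraction $\gamma$ of the tasks and $T\ge r^2\min(s^2,p)$, then about $1+\gamma r$ samples per task suffice.

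Under the bipartite planted clique conjecture, and for polynomially large $s$ and $b$, no efficient estimator improves our rate by a polynomial factor. We prove this for isotropic features when $n\ge p$. We also prove it for small $n$ when $b\ge\max\{s,T/r,sT/p\}$ and the relevant features of a task may be weakly correlated, a case that our algorithm covers as well.

## 1 Introduction

Multi-task learning (MTL) is used when tasks are plentiful and each task has few samples. Its basic question is how far shared structure can reduce the number of samples that one task needs.

Two structures have received most of the attention. If the weight vectors span an $r$-dimensional space, this space can be learned from all tasks, and each task then needs about $r$ samples [5, 17, 18]. If each weight vector has $s$ nonzero entries, the Lasso needs about $s\log p$ samples. Neither structure alone allows fewer than $r$ or $s$ samples, respectively, even when the subspace or the support is known.

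Mei, Cao and Sun [12] argued that the two structures should reinforce each other, and penalized the parameter matrix by the trace norm plus the $\ell_1$-norm. Their error bound, like that of [16], only interpolates between the two separate bounds. Oymak et al. [13] showed that on matrices with flat entries and a flat spectrum such a sum does no better, in order, than one of its terms. This leaves the question of what an efficient method can gain on a general low-rank and sparse matrix. There are two reasons to expect a large gain:

- A matrix of rank $r$ is determined by $r$ of its rows and $r$ of its columns. If these are sparse, the matrix has far fewer parameters than either its rank or its number of nonzeros suggests.
- Projecting onto an $r$-dimensional subspace reduces the noise variance in an average coordinate by the factor $r/p$. After the projection, sparsity can be enforced with a much lower threshold.

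In this paper we turn these observations into an algorithm and prove matching lower bounds. Our contributions are as follows, with logarithmic factors omitted.

- For Gaussian features with known, well-conditioned covariance, we give a polynomial-time algorithm that learns most tasks from $1+\Phi/T$ samples each (Theorem 1). It applies to every matrix with the given rank and sparsities, and it need not know them. With enough tasks, the cost per task is one plus the rank times the row density.
- We show that with unlimited computation $\Phi$ can be replaced by $\min\{sT,bp,r(s+b)\}$. This is optimal in the two regimes described in the abstract (Theorem 2).
- In the same regimes, for polynomially large $s$ and $b$, we show that the remaining term of $\Phi$ is the price of efficiency, assuming the bipartite planted clique conjecture (Theorem 3).

## 2 Notations and Preliminaries

For a matrix $\mathbf Q$, we write $\mathbf q^i$ for a row and $\mathbf q_t$ for a column. The quantities $\|\mathbf Q\|_0$, $\|\mathbf Q\|_1$ and $\|\mathbf Q\|_\infty$ are entrywise. The Frobenius, spectral and trace norms are $\|\mathbf Q\|_F$, $\|\mathbf Q\|$ and $\|\mathbf Q\|_*$. Soft thresholding, $\mathcal S_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$, is 1-Lipschitz. If $|\xi|\le\tau$, then

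$$|\mathcal S_\tau(x+\xi)-x|\le\min\{|x|,2\tau\},\qquad\text{hence}\qquad|\mathcal S_\tau(x+\xi)-x|^2\le2\tau|x|.\tag{1}$$

There are $T$ independent tasks with $n$ samples each. The columns of $\mathbf X_t\in\mathbb R^{p\times n}$ are independent $\mathcal N(0,\boldsymbol\Sigma_t)$ vectors. Given $\mathbf X_t$, the responses are $\mathbf y_t\sim\mathcal N(\mathbf X_t^\top\mathbf w_t,\sigma_t^2\mathbf I)$ with $\sigma_t\le\sigma$. The parameter matrix is $\mathbf W=[\mathbf w_1,\dots,\mathbf w_T]$. We assume one of two designs.

- **Design A.** All $\boldsymbol\Sigma_t$ equal a known $\boldsymbol\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$. We put $\boldsymbol\Gamma=\boldsymbol\Sigma^{-1}$.
- **Design B.** $\boldsymbol\Sigma_t=\mathbf I+\mathbf E_t$, where $\mathbf E_t$ is unknown, $\|\mathbf E_t\|\le1/8$, and $\mathbf E_t$ vanishes outside $\mathrm{supp}(\mathbf w_t)\times\mathrm{supp}(\mathbf w_t)$. We put $\boldsymbol\Gamma=\mathbf I$.

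Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Throughout, $L=10\log(2npT)$.

Only Theorem 3 uses the following conjecture; see [1]. Running times are measured in the usual model with real arithmetic and Gaussian sampling.

**Conjecture 1 (bipartite planted clique).** *Let $p$ and $T$ be polynomially related, $k_1=o(\sqrt p)$ and $k_2=o(\sqrt T)$. Consider testing a uniform matrix in $\{0,1\}^{p\times T}$ against one in which a uniformly random $k_1\times k_2$ submatrix has been set to one. For every randomized polynomial-time test, the two error probabilities sum to at least $1-o(1)$.*

## 3 Problem Formulation

Fix positive integers $r\le\min(p,T)$, $s\le p$ and $b\le T$. We study the class

$$\mathcal W=\{\mathbf W:\ \mathrm{rank}(\mathbf W)\le r,\ \ \|\mathbf w_t\|_0\le s\ \text{for all }t,\ \ \|\mathbf w^i\|_0\le b\ \text{for all }i\}.$$

It contains the block matrices that motivate [12]. It also allows overlapping supports and pairwise distinct tasks, and it does not require sparse latent factors. Define

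$$\bar s=\min(s,\sqrt p),\qquad\bar b=\min(b,\sqrt T),\qquad q=\min(sT,bp),$$

$$\Phi_0=\min\{q,\ r(s+b)\},\qquad\Phi=\min\{q,\ r(s+b+\bar s\bar b)\}.$$

Our main result concerns Algorithm 2 of Section 4, which is not told $r$, $s$, $b$ or $\sigma$.

**Theorem 1.** *Let $\mathbf W\in\mathcal W$ and assume Design A or B. Let $\delta\in(0,1)$, let $J\ge1$ be an integer, and suppose that*

$$n\ge CJL\qquad\text{and}\qquad n\ge CJ^2L^2\,\frac{\Phi}{\delta T}.$$

*Algorithm 2 runs in polynomial time and returns $\hat{\mathbf W}$ and a set $\mathcal A$ of at least $(1-\delta)T$ tasks. With probability at least $1-1/(npT)$,*

$$\Big(\sum_{t\in\mathcal A}\|\hat{\mathbf w}_t-\mathbf w_t\|_2^2\Big)^{1/2}\le2^{-J}\|\mathbf W\|_F+CL\sigma\sqrt{J\Phi/n}.$$

**Corollary 1.** *Under Design A or B, let $n\ge CL^2$ and let $\Phi$ be known. There is a polynomial-time estimator such that, for each $\mathbf W\in\mathcal W$, with probability at least $1-1/(npT)$,*

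$$\|\hat{\mathbf W}-\mathbf W\|_F^2\le CL^4\big(\sigma^2+\max_t\|\mathbf w_t\|_2^2\big)\,\Phi/n.$$

We consider two extreme cases. When $s\le\sqrt p$ and $b\le\sqrt T$, $\Phi$ has the order of $\min\{q,rsb\}$. This is a bound on $\|\mathbf W\|_0$, so we recover the rate of the Lasso. When $T\ge r^2\bar s^2$ and $b=\gamma T$, we have

$$\Phi/T\le\gamma r+2.$$

Without structure a task needs $p$ samples. Low rank reduces this by the factor $r/p$, and a density $\gamma$ reduces it by the factor $\gamma$. Here both factors are obtained together.

Giving up some tasks is unavoidable. If $n<\min(r,s)$, the class contains a coordinate subspace in which $\min\{T,\lfloor rb/(n+1)\rfloor\}$ tasks have $n+1$ free coefficients each (use the cyclic pattern of Section 8.2). None of these tasks is determined by the data, even without noise.

For the lower bounds we normalize $\|\mathbf w_t\|_2\le1$ and $\sigma=1$. The *risk* of an estimator is the worst-case value of $\mathbb E\|\hat{\mathbf W}-\mathbf W\|_F^2$ in one of two regimes:

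- **(a)** $\boldsymbol\Sigma_t=\mathbf I$ for all $t$, and $n\ge p$.
- **(b)** Design B, any $n\ge1$, and $b\ge\max\{s,\ T/r,\ sT/p\}$.

The conditions $b\ge T/r$ and $b\ge sT/p$ hold automatically if some matrix in $\mathcal W$ has $s$ nonzeros in every column.

After each column is projected onto the unit ball, Corollary 1 gives risk at most $CL^4\min\{\Phi/n,T\}$ for $n\ge CL^2$. In regime (b) this holds for all $n$, because there $\Phi\ge\Phi_0\ge T$.

**Theorem 2.** *If $r,s,b$ are known and running time is unrestricted, the guarantees of Theorem 1 and Corollary 1 can be attained with $\Phi_0$ in place of $\Phi$. In regimes (a) and (b), every estimator has risk at least $c\min\{\Phi_0/n,T\}$.*

**Theorem 3.** *Assume Conjecture 1 and fix $\alpha,\varepsilon>0$. Take a sequence of problems in regime (a) or (b) with $N=pT\to\infty$, $\ s,b\ge N^\alpha$ and $n\le N^{1/\alpha}$. No randomized polynomial-time estimator has risk at most*

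$$N^{-\varepsilon}\min\{\Phi/n,\ T\}$$

*along this sequence.*

In these regimes, $\Phi_0$ therefore governs the statistical rate, and under the conjecture $\Phi$ governs the polynomial-time rate. Apart from the cap $q$, each is $r$ times the cost of one $s\times b$ block of rank one. The proofs are in the appendix.

## 4 Estimation Algorithm

We first describe a denoiser, which improves a rough estimate using noisy copies of the target. We then obtain such copies from the regression data and iterate.

### 4.1 Denoising Method

The denoiser estimates the column space, projects onto it, and thresholds row $i$ at a level proportional to the square root of its leverage score. The leverage scores sum to the dimension of the subspace. This is why no incoherence assumption is needed.

The column space is estimated from the second moment of a residual. The difficulty is that the residual of a sparse estimate is not low-rank, while the residual of a low-rank estimate is not sparse. The two residuals differ by a known matrix $\mathbf D$. We expand the second moment around $\mathbf D$ and threshold its terms separately.

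**Algorithm 1 (Denoise).** Input: an estimate $\mathbf W_0$, matrices $\mathbf Z_1,\dots,\mathbf Z_5$, and a level $\lambda$.

For guesses $r,s$ ranging over the powers of two up to $2\max(p,T)$, form candidates as follows.

1. Keep the $s$ entries of largest magnitude in each column of $\mathbf W_0$. Then move each entry $(i,t)$ to the nearest point of $[(\mathbf Z_1)_{it}-\lambda,(\mathbf Z_1)_{it}+\lambda]$. Call the result $\mathbf V$.
2. Let $\mathbf V_r$ be a best rank-$r$ approximation of $\mathbf V$. Put $\mathbf D=\mathbf V-\mathbf V_r$ and $\mathbf Y_k=\mathbf Z_k-\mathbf V$.
3. Put $\mathbf M=\mathbf P+\mathbf K+\mathbf K^\top+\mathbf D\mathbf D^\top$, where
$$P_{ij}=\mathcal S_{5\lambda^2\sqrt T}\big((\mathbf Y_2\mathbf Y_3^\top)_{ij}\big),\qquad K_{ij}=\mathcal S_{\lambda\|\mathbf d^j\|_2}\big((\mathbf Y_2\mathbf D^\top)_{ij}\big).$$
This is the *sparse mode*. Also run the *dense mode*, in which both thresholds are zero.
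4. Let $\boldsymbol\Pi'$ project onto the top $\min(2r,p)$ eigenvectors of $\mathbf M+\mathbf M^\top$. Let $\boldsymbol\Pi$ project onto the sum of the ranges of $\boldsymbol\Pi'$ and $\mathbf V_r$.
5. The candidate has entries $\mathcal S_{\lambda\sqrt{\Pi_{ii}}}\big((\boldsymbol\Pi\mathbf Z_4)_{it}\big)$.

Repeat these steps on the transposed matrices, and add the entrywise candidate $\mathcal S_\lambda(\mathbf Z_1)$. Output the candidate closest to $\mathbf Z_5$ in Frobenius norm.

We call a random matrix $\boldsymbol\Xi$ *$\zeta$-sub-Gaussian* if $\Pr(|\langle\mathbf A,\boldsymbol\Xi\rangle|>u\zeta\|\mathbf A\|_F)\le2e^{-u^2}$ for every fixed $\mathbf A$ and $u>0$. It need not be centered.

**Lemma 1.** *Let $\mathbf W\in\mathcal W$ and $\|\mathbf W_0-\mathbf W\|_F\le e$. Let $\boldsymbol\Theta$ be supported within the support of $\mathbf W$, with $\|\boldsymbol\Theta-\mathbf W\|_F\le e/8$. Suppose that $\mathbf Z_k=\boldsymbol\Theta+\boldsymbol\Xi_k$ for independent $\zeta$-sub-Gaussian $\boldsymbol\Xi_k$, and that $\lambda=\zeta\sqrt L$. With probability at least $1-C(p+T)^2\exp(-L)$, the output of Algorithm 1 satisfies*

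$$\|\hat{\mathbf W}-\mathbf W\|_F\le e/4+C\lambda\sqrt\Phi.$$

### 4.2 Iterative Method

A gradient step on fresh samples gives a noisy copy of the target. The noise in each column grows with the current error of that task. We therefore remove a few of the worst tasks in every round.

**Algorithm 2.** Input: the data, $\boldsymbol\Gamma$, $J$ and $\delta$.

Start with $\hat{\mathbf W}=0$ and $\mathcal A=\{1,\dots,T\}$. Repeat the following $J$ times. Each round uses six fresh batches of $m=\lfloor n/(6J)\rfloor$ samples per task.

1. On batch 0, compute the mean squared residual $\hat\nu_t^2$ of each $t\in\mathcal A$. Remove the $\lfloor\delta T/J\rfloor$ tasks with the largest values. Let $\hat\nu$ be the largest remaining $\hat\nu_t$.
2. For $k=1,\dots,5$, use batch $k$ to form $\mathbf Z_k$, with columns $\hat{\mathbf w}_t+m^{-1}\boldsymbol\Gamma\mathbf X_t(\mathbf y_t-\mathbf X_t^\top\hat{\mathbf w}_t)$.
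3. Replace $\hat{\mathbf W}$ by the output of Algorithm 1 with $\mathbf W_0=\hat{\mathbf W}$ and $\lambda=\sqrt2\,C_1L\hat\nu/\sqrt m$.

Columns outside $\mathcal A$ are always reset to zero. The constant $C_1$ comes from the next lemma.

**Lemma 2.** *Condition on $\hat{\mathbf W}$ and $\mathcal A$, and set the columns of $\mathbf W$ outside $\mathcal A$ to zero. Let $\nu^2$ bound the residual variance of every $t\in\mathcal A$, and put $\boldsymbol\Theta=\mathbb E\mathbf Z_1$. Then $\boldsymbol\Theta$ is supported within the support of $\mathbf W$, and $\|\boldsymbol\Theta-\mathbf W\|_F\le\|\hat{\mathbf W}-\mathbf W\|_F/8$. Outside an event of probability $2nT\exp(-L)$, we have $\mathbf Z_k=\boldsymbol\Theta+\boldsymbol\Xi_k$, where the $\boldsymbol\Xi_k$ are independent and $C_1\nu\sqrt{L/m}$-sub-Gaussian.*

### 4.3 Time complexity analysis

Each round forms $O(L^2)$ candidates. Each candidate needs a constant number of matrix products and spectral decompositions. The total cost is $O\big(npT+JL^2(p+T)^3\big)$.

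## 5 Related Work

The first closely related line of work combines the two penalties [12, 16]. Its limits are studied in [8, 13]. The tighter norm of [15] is statistically better but NP-hard to compute. Efficient nonconvex methods exist when all nonzeros lie in one small submatrix [21, 22]. Our setting differs in two ways:

- Every feature and every task may be active. The submatrix model is a special case of $\mathcal W$, and its bounds still charge $r$ parameters to each active task.
- We impose no lower bound on the singular values or on the nonzero entries.

The second line learns a shared linear representation [5, 17, 18], at a cost of order $r$ per task. Kong et al. [9] go below $r$ when there are only $r$ distinct, separated weight vectors. To our knowledge, no earlier efficient method goes below $\min(r,s)$ samples per task on the whole class $\mathcal W$.

Several ingredients come from earlier work. Projecting and then rounding goes back to spectral clustering [11]. Split-sample second moments appear in [9], covariance thresholding in [4], and the removal of a few columns per round in [7]. Counting matrices through sparse row and column bases comes from [6]. Reductions from planted clique to one Gaussian submatrix, including the Gaussianization and rotation steps, are due to [2, 10]. Many disjoint submatrices are studied in [3]. What is new here is the analysis of leverage-scaled thresholds on all of $\mathcal W$, the treatment of the residual second moment, and the resulting rate $\Phi$ with its lower bound.

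## 6 Comparison on the Synthetic Block Model

We report no experiments. Instead, we compare the methods analytically on the block model used for the synthetic data of [12]. There are $r$ clusters of $b$ tasks, each cluster has its own $s$ features, and all nonzero weights equal one. Thus $p=rs$ and $T=rb$. The next statement adapts the argument of [13].

**Proposition 1.** *In this model let $\boldsymbol\Sigma_t=\mathbf I$ and $\sigma=0$. Let $\hat{\mathbf W}$ minimize the square loss plus $\lambda_1\|\cdot\|_1+\lambda_2\|\cdot\|_*$, where $\lambda_1,\lambda_2\ge0$ are not both zero and may depend on the data. For every $T$,*

$$\mathbb E\|\hat{\mathbf W}-\mathbf W\|_F\ge\Big(1-\sqrt{n/\min(r,s)}\Big)\|\mathbf W\|_F.$$

For $r=s=k$, the numbers of samples per task for a small constant relative error are as follows, up to logarithms.

| Method | $T=k^2$ | $T=k^3$ | $T=k^4$ |
|---|---|---|---|
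| Lasso, trace norm, or their sum (necessary) | $k$ | $k$ | $k$ |
| Algorithm 2 (sufficient) | $k$ | $\sqrt k$ | $1$ |
| Unlimited computation (sufficient) | $1$ | $1$ | $1$ |

## 7 Conclusion and Future Work

For the Gaussian designs considered here, low rank and sparsity do help each other, as [12] proposed. With enough tasks their savings multiply, and this is achieved in polynomial time for every matrix in $\mathcal W$.

Three questions remain. Our hardness result for $n<p$ uses slightly correlated features, and the exactly isotropic case is open. General unknown covariances are not covered. Finally, fresh batches make the sample size depend logarithmically on the accuracy, so we do not obtain exact recovery from finitely many samples.

## 8 Appendix

### 8.1 Proof of Theorem 1

Let $\boldsymbol\Xi$ be a $\zeta$-sub-Gaussian $p\times T$ matrix, let $\lambda=\zeta\sqrt L$, and let $\mathbf A$ be independent of $\boldsymbol\Xi$ and of the appropriate size. Each of the bounds

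$$|\langle\mathbf A,\boldsymbol\Xi\rangle|\le\lambda\|\mathbf A\|_F,\qquad\|\boldsymbol\Xi\mathbf A\|\le C\lambda\sqrt{p+\mathrm{rank}(\mathbf A)}\;\|\mathbf A\|\tag{2}$$

fails with probability at most $2\exp(-L)$. The first is the definition. The second follows from a union bound over $1/4$-nets of the unit spheres of $\mathbb R^p$ and of the range of $\mathbf A$.

**Proof of Lemma 1.** We use (2) $O((p+T)^2)$ times and assume that all these instances hold. In particular, $\|\boldsymbol\Xi_k\|_\infty\le\lambda$. Consider the guesses obtained by rounding $r$ and $s$ up to powers of two. Rounding affects only constants, so we keep the names $r$ and $s$.

*Step 1: the two residuals.* Pruning gives a nearest matrix with $s$-sparse columns, so the pruned matrix is within $2e$ of $\mathbf W$. Each clipping interval contains the corresponding entry of $\boldsymbol\Theta$, so clipping moves no entry away from $\boldsymbol\Theta$. Hence $\mathbf H=\boldsymbol\Theta-\mathbf V$ satisfies

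$$\|\mathbf H\|_F\le3e,\qquad\|\mathbf H\|_\infty\le2\lambda,\qquad\|\mathbf h_t\|_0\le2s.$$

Since $\mathrm{rank}(\mathbf W)\le r$, we also have $\|\mathbf D\|_F\le\|\mathbf V-\mathbf W\|_F\le4e$.

Put $\mathbf B=\boldsymbol\Theta-\mathbf V_r=\mathbf H+\mathbf D$. Let $\boldsymbol\Pi_*$ be a projector of rank $\min(2r,p)$ whose range contains that of $\mathbf W-\mathbf V_r$. Then $\|(\mathbf I-\boldsymbol\Pi_*)\mathbf B\|_F\le e/8$. The choice of $\boldsymbol\Pi'$ gives $\langle\boldsymbol\Pi_*-\boldsymbol\Pi',\mathbf M\rangle\le0$. Therefore

$$\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Theta\|_F^2\le\|(\mathbf I-\boldsymbol\Pi')\mathbf B\|_F^2\le\frac{e^2}{64}+\langle\boldsymbol\Pi_*-\boldsymbol\Pi',\ \mathbf B\mathbf B^\top-\mathbf M\rangle.\tag{3}$$

Here $\|\boldsymbol\Pi_*-\boldsymbol\Pi'\|_F\le2\sqrt r$ and $\|\boldsymbol\Pi_*-\boldsymbol\Pi'\|_*\le4r$.

*Step 2: the sparse mode.* We have $\mathbf Y_k=\mathbf H+\boldsymbol\Xi_k$, and $\mathbf H,\mathbf D$ are independent of $\boldsymbol\Xi_2,\boldsymbol\Xi_3$. By (2),

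$$|(\mathbf Y_2\mathbf Y_3^\top-\mathbf H\mathbf H^\top)_{ij}|\le\lambda\big(\|\mathbf h^j\|_2+\|\mathbf h^i\|_2+\|\boldsymbol\xi_3^j\|_2\big)\le5\lambda^2\sqrt T.$$

Also $\|\mathbf H\mathbf H^\top\|_1\le\sum_t\|\mathbf h_t\|_1^2\le2s\|\mathbf H\|_F^2$. So (1) gives

$$\|\mathbf P-\mathbf H\mathbf H^\top\|_F^2\le20\lambda^2s\sqrt T\,\|\mathbf H\|_F^2.$$

Next, $|(\boldsymbol\Xi_2\mathbf D^\top)_{ij}|\le\lambda\|\mathbf d^j\|_2$ and $\|\mathbf h_t\|_1\le4s\lambda$. By (1) and two uses of the Cauchy–Schwarz inequality,

$$\begin{aligned}\|\mathbf K-\mathbf H\mathbf D^\top\|_F^2&\le2\lambda\sum_t\|\mathbf h_t\|_1\sum_j|D_{jt}|\,\|\mathbf d^j\|_2\\&\le8\lambda^2s\,\|\mathbf D\|_F\sum_t\|\mathbf d_t\|_2\ \le\ 8\lambda^2s\sqrt T\,\|\mathbf D\|_F^2.\end{aligned}$$

Thus $\|\mathbf M-\mathbf B\mathbf B^\top\|_F\le C\lambda e(s\sqrt T)^{1/2}$. The inner product in (3) is at most $C\lambda e\sqrt U$, where $U=rs\sqrt T$.

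*Step 3: the dense mode, when $p\le T$.* Now $\mathbf M-\mathbf B\mathbf B^\top$ is $\boldsymbol\Xi_2\boldsymbol\Xi_3^\top$ plus four terms that are linear in the noise. Applying (2) entrywise, the linear terms have Frobenius norm at most $C\lambda e\sqrt p$. Two uses of the spectral bound in (2) give $\|\boldsymbol\Xi_2\boldsymbol\Xi_3^\top\|\le C\lambda^2\sqrt{pT}$. The inner product in (3) is at most $C\lambda e\sqrt U+C\lambda^2U$, where now $U=r\sqrt{pT}\ge rp$.

In both modes, completing the square in (3) yields

$$\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\Theta\|_F\le e/8+C\lambda\sqrt U.\tag{4}$$

*Step 4: thresholding by leverage.* Since $\boldsymbol\Pi$ is independent of $\boldsymbol\Xi_4$, we have $|(\boldsymbol\Pi\boldsymbol\Xi_4)_{it}|\le\lambda\sqrt{\Pi_{ii}}$. By (1), thresholding $\boldsymbol\Theta+\boldsymbol\Pi\boldsymbol\Xi_4$ would estimate $\boldsymbol\Theta$ with squared error at most

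$$\sum_{(i,t):\,\Theta_{it}\ne0}4\lambda^2\Pi_{ii}\le4\lambda^2b\,\mathrm{Tr}(\boldsymbol\Pi)\le12\lambda^2rb.$$

The actual input $\boldsymbol\Pi\mathbf Z_4$ differs from this one by $(\mathbf I-\boldsymbol\Pi)\boldsymbol\Theta$, and thresholding is 1-Lipschitz. By (4), the candidate is within $e/8+C\lambda\sqrt{rb+U}$ of $\boldsymbol\Theta$. The hypotheses are invariant under transposition, so the same holds with $(p,s)$ and $(T,b)$ exchanged.

*Step 5: some candidate attains $\Phi$.* At most $r$ columns span the range of $\mathbf W$, so $\mathbf W$ has at most $rs$ nonzero rows. Hence $\|\mathbf W\|_0\le\min\{q,rsb\}$. By (1), $\mathcal S_\lambda(\mathbf Z_1)$ is within $2\lambda\sqrt{\min\{q,rsb\}}$ of $\boldsymbol\Theta$. This settles the case $\Phi=q$. Otherwise we use the following candidate.

| Case | Candidate | Quantity under the root |
|---|---|---|
| $s\le\sqrt p,\ b\le\sqrt T$ | entrywise | $rsb$ |
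| $s\le\sqrt p,\ b>\sqrt T$ | sparse mode | $rb+rs\sqrt T$ |
| $s>\sqrt p,\ b\le\sqrt T$ | sparse mode, transposed | $rs+rb\sqrt p$ |
| $s>\sqrt p,\ b>\sqrt T$ | dense mode, transposed if $p>T$ | $r\max(s,b)+r\sqrt{pT}$ |

In every case some candidate $\mathbf A$ has $\|\mathbf A-\boldsymbol\Theta\|_F\le e/8+C\lambda\sqrt\Phi$.

*Step 6: selection.* The candidates are independent of $\boldsymbol\Xi_5$, so

$$\|\hat{\mathbf W}-\boldsymbol\Theta\|_F^2-\|\mathbf A-\boldsymbol\Theta\|_F^2\le2\langle\boldsymbol\Xi_5,\hat{\mathbf W}-\mathbf A\rangle\le2\lambda\big(\|\hat{\mathbf W}-\boldsymbol\Theta\|_F+\|\mathbf A-\boldsymbol\Theta\|_F\big).$$

Hence $\|\hat{\mathbf W}-\boldsymbol\Theta\|_F\le\|\mathbf A-\boldsymbol\Theta\|_F+2\lambda$. Adding $\|\boldsymbol\Theta-\mathbf W\|_F\le e/8$ finishes the proof. □

**Proof of Lemma 2.** For $t\in\mathcal A$ we have $\boldsymbol\theta_t=\mathbf w_t+(\boldsymbol\Gamma\boldsymbol\Sigma_t-\mathbf I)(\mathbf w_t-\hat{\mathbf w}_t)$. The matrix $\boldsymbol\Gamma\boldsymbol\Sigma_t-\mathbf I$ is zero in Design A and equals $\mathbf E_t$ in Design B. This proves the claims about $\boldsymbol\Theta$.

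Each residual $u=y-\mathbf x^\top\hat{\mathbf w}_t$ is a centered Gaussian with variance at most $\nu^2$. In the definition of $\mathbf Z_k$, replace $u$ by $\tilde u=u\,\mathbb 1\{|u|\le\nu\sqrt{2L}\}$, and call the result $\boldsymbol\Theta+\boldsymbol\Xi_k$. This changes nothing outside an event of probability $2nT\exp(-L)$.

For a fixed $\mathbf v$, the variable $\langle\mathbf v,\boldsymbol\Gamma\mathbf x\rangle\tilde u$ has sub-Gaussian norm at most $C\nu\sqrt L\|\mathbf v\|_2$. By Hölder's inequality, the truncation shifts its mean by at most $C\nu\exp(-L/2)\|\mathbf v\|_2$. The bound for sums of independent centered sub-Gaussian variables [19, Section 2.6] now gives

$$\|\langle\mathbf A,\boldsymbol\Xi_k\rangle\|_{\psi_2}\le C\nu\|\mathbf A\|_F\Big(\sqrt{L/m}+\sqrt T\exp(-L/2)\Big)\le C\nu\sqrt{L/m}\,\|\mathbf A\|_F.\qquad□$$

**Proof of Theorem 1.** Consider one round, and let $e$ be the Frobenius error on $\mathcal A$ at its start. The residual variance of task $t$ satisfies $\nu_t^2\le\sigma^2+C\|\hat{\mathbf w}_t-\mathbf w_t\|_2^2$. Since $m\ge CL$, the chi-square tail bound gives $\nu_t^2/2\le\hat\nu_t^2\le2\nu_t^2$ for all $t$, except with probability $2T\exp(-L)$.

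So $\nu=\sqrt2\hat\nu$ is admissible in Lemma 2. Put $k=\lfloor\delta T/J\rfloor$. The $(k+1)$-th largest squared task error is at most $e^2/(k+1)$, and hence

$$\hat\nu^2\le2\sigma^2+CJe^2/(\delta T).$$

Setting columns to zero keeps $\mathbf W$ in $\mathcal W$. By Lemmas 1 and 2, the error after the round is at most

$$\frac e4+CL\sqrt{\frac\Phi m}\Big(\sigma+e\sqrt{\frac J{\delta T}}\Big)\le\frac e2+CL\sigma\sqrt{\frac{J\Phi}n},$$

where we used the assumed lower bound on $n$. Iterating from $e=\|\mathbf W\|_F$ gives the error bound. At most $\delta T$ tasks are removed. The total failure probability is at most $CJ((p+T)^2+nT)\exp(-L)\le1/(npT)$. □

**Proof of Corollary 1.** Put $R=\max_t\|\mathbf w_t\|_2$, $J=\lceil\log_2(nT)\rceil$ and $\delta=CJ^2L^2\Phi/(nT)$. If $\delta\ge1$, output zero. Otherwise run Algorithm 2. The zeroed tasks contribute at most $\delta TR^2$, and $4^{-J}\|\mathbf W\|_F^2\le R^2/n$. □

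### 8.2 Proof of Theorem 2

We use the following bound [14, 20]: $M$ real polynomials of degree at most $d$ in $k$ variables take at most $(CdM)^k$ sign patterns in $\{-,0,+\}^M$.

**Lemma 3.** *Let $\mathcal D$ be the set of matrices of unit Frobenius norm that are differences of two members of $\mathcal W$. Let $\boldsymbol\Xi$ be $\zeta$-sub-Gaussian and $\lambda=\zeta\sqrt L$. With probability at least $1-4pT\exp(-L)$,*

$$\sup_{\boldsymbol\Delta\in\mathcal D}\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle\le C\lambda\sqrt{r(s+b)}.$$

*Proof.* Put $k=r(s+b)$. If $\mathbf W_{\mathcal I\mathcal J}$ is a largest invertible submatrix of $\mathbf W\in\mathcal W$, then $\mathbf W=\mathbf W_{\cdot\mathcal J}\mathbf W_{\mathcal I\mathcal J}^{-1}\mathbf W_{\mathcal I\cdot}$. The factors involve at most $k$ nonzero entries. There are at most $\exp(CkL)$ choices for $\mathcal I$, $\mathcal J$ and the positions of these entries.

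Fix such choices for two matrices. The entries of their difference are rational functions of degree $O(r)$ in at most $2k$ variables. Round each entry of $\boldsymbol\Delta\in\mathcal D$ down to a multiple of $1/(pT)$. The result is determined by the signs of $O(p^2T^2)$ polynomials of degree $O(r)$. So there are at most $\exp(CkL)$ rounded matrices in total.

Each rounded matrix has Frobenius norm at most 2. By a union bound, their inner products with $\boldsymbol\Xi$ are all at most $C\zeta\sqrt{kL}$. Rounding changes an inner product by at most $\|\boldsymbol\Xi\|_\infty\le\lambda$. □

**Proof of Theorem 2.** *Upper bound.* If $q\le r(s+b)$, then $\Phi_0=\Phi$ and there is nothing to prove. Otherwise, replace Algorithm 1 by a nearest point to $\mathbf Z_1$ in the closed cone $\mathcal W$. Then $\|\hat{\mathbf W}-\mathbf W\|_F^2\le2\langle\mathbf Z_1-\mathbf W,\hat{\mathbf W}-\mathbf W\rangle$. Lemma 3 gives $\|\hat{\mathbf W}-\mathbf W\|_F\le e/4+C\lambda\sqrt{\Phi_0}$. The rest of Section 8.1 is unchanged.

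*Lower bound.* Suppose first that $b\ge s$, and put $M=\min(rb,sT)\ge\Phi_0/2$. Indexing from zero, take the cyclic pattern of positions $(\lfloor j/b\rfloor,\ j\bmod T)$ for $0\le j<M$. It uses at most $r$ rows. It has at most $b$ positions per row and at most $\lceil M/T\rceil\le s$ per column. So every matrix supported on it lies in $\mathcal W$. If $s>b$, use the transposed construction with $M=\min(rs,bp)\ge\Phi_0/2$.

Let $d$ be the largest number of positions in a column. Fill the pattern with independent uniform signs times $\tau=\max(n,d)^{-1/2}$, so that $\|\mathbf w_t\|_2\le1$. Take $\boldsymbol\Sigma_t=\mathbf I$ and $\sigma_t=1$. Flipping one sign changes the law of the data by Kullback–Leibler divergence $2n\tau^2\le2$. By Assouad's lemma the risk is at least $cM\tau^2$.

In regime (a) we have $d\le p\le n$. In regime (b) we have $M\ge T$, so $d\le2M/T$. In both cases $M\tau^2\ge c\min\{\Phi_0/n,T\}$. □

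### 8.3 Proof of Theorem 3

All inequalities below are for large $N$. Put

$$\Psi=\min\{q,r\bar s\bar b\},\qquad\eta=\min(\alpha,\varepsilon)/10,\qquad\ell=\log N,\qquad\mu=1/(\sqrt2\,\ell),$$

$$k_1=\lfloor\bar sN^{-\eta}\rfloor,\qquad k_2=\lfloor\bar bN^{-\eta}\rfloor,\qquad\rho=\lfloor\Psi/(\bar s\bar b)\rfloor.$$

Since $q\ge sb$, we have $1\le\rho\le r$. Since $\bar s^2\ge s$ and $\bar b^2\ge b$,

$$k_1,k_2\ge N^\eta,\qquad s\le4k_1^2N^{2\eta},\qquad\Psi\le8\rho k_1k_2N^{2\eta}.\tag{5}$$

Let $\mathbf S_1,\dots,\mathbf S_\rho$ be the indicators of independent uniform $k_1\times k_2$ submatrices $\mathcal I_l\times\mathcal J_l$. Put $\mathbf S=\sum_l\mathbf S_l$. We write $\mathbf G$ for a matrix of independent standard Gaussians.

**Lemma 4.** *There is an efficiently computable orthogonal $T\times T$ matrix $\mathbf O$ for which the following holds with probability $1-o(1)$. Every column index lies in at most $s/k_1$ of the sets $\mathcal J_l$, and $\boldsymbol\Theta=\mu\mathbf S\mathbf O$ belongs to $\mathcal W$. Moreover, $\max_t\|\boldsymbol\theta_t\|_2^2$ is at most $s$ in regime (a) and at most $\Psi/T$ in regime (b).*

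*Proof.* The rank is at most $\rho\le r$. Each count below is a sum of independent Bernoulli or hypergeometric variables. By the Chernoff bound, it exceeds twice its mean plus $\ell^2$ with probability at most $2^{-\ell^2}$. We assume that this never happens.

The number $m_t$ of sets $\mathcal J_l$ containing $t$ then satisfies

$$k_1m_t\le2N^{-2\eta}\Psi/T+N^{-\eta}\bar s\ell^2\le s.$$

Symmetrically, each row of $\mathbf S$ has at most $b$ nonzeros. Also $\|\mathbf S\|_\infty\le2+\ell^2$. So the squared column norms of $\mathbf S$ are at most $N^{-\eta/2}\max\{\Psi/T,\bar s\}$.

Take $\mathbf O=\mathbf I$ in regime (a). Do the same in regime (b) if $T<2\rho\bar b$, because then $\bar s\le2\Psi/T$.

In the remaining case put $h=\lfloor T/(\rho\bar b)\rfloor\ge2$. Here $\rho=r$, since otherwise $\Psi=q=sT$ and $\rho>T/(2\bar b)$. Partition the columns into groups of sizes in $[h,2h)$. Let $\mathbf O$ act on each group by the discrete cosine transform, whose entries are at most $\sqrt{2/h}$ in magnitude.

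Each group contains at most $2\ell^2$ pairs $(l,t)$ with $t\in\mathcal J_l$. So each column of $\boldsymbol\Theta$ has at most $2\ell^2k_1\le s$ nonzeros and squared norm at most $8\ell^4k_1/h\le\Psi/T$. The number of nonzeros in each row is at most

$$2hk_2\,(2\rho k_1/p+\ell^2)\le N^{-\eta}\big(4sT/p+2\ell^2T/r\big)\le b.\qquad□$$

**Lemma 5.** *Under Conjecture 1, no polynomial-time algorithm maps $\boldsymbol\Theta+\mathbf G$ to an estimate with $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le N^{-5\eta}\Psi$ with probability at least $1/3$.*

*Proof.* Suppose that such an algorithm exists. By orthogonal invariance of $\mathbf G$, we may take $\mathbf O=\mathbf I$. We build a test for a planted $k_1\times k_2$ submatrix, which will play the role of $\mathbf S_1$.

*Gaussianization.* Let $\varphi_a$ be the density of $\mathcal N(a,1)$. Replace each one in the input by a sample from $\varphi_{1/\ell}$. Replace each zero by a sample from the density proportional to $(2\varphi_0-\varphi_{1/\ell})_+$, drawn by rejection from $\varphi_0$.

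We have $\int(\varphi_{1/\ell}-2\varphi_0)_+\le\exp(-c\ell^2)$. So a fair bit becomes a standard Gaussian up to this total variation error. Up to a total error $o(1)$, the resulting matrix $\mathbf Y$ is $\mathbf G$ under the null and $\mathbf S_1/\ell+\mathbf G$ under the alternative.

*The test.* With a fresh Gaussian matrix $\mathbf G'$, form $\mathbf Y^\pm=(\mathbf Y\pm\mathbf G')/\sqrt2$. These two matrices have independent standard Gaussian noise. Draw $\mathbf S_2,\dots,\mathbf S_\rho$ and run the algorithm on $\mathbf Y^++\mu\sum_{l\ge2}\mathbf S_l$. Put $\mathbf Q=\hat{\boldsymbol\Theta}-\mu\sum_{l\ge2}\mathbf S_l$. Declare the alternative if

$$\langle\mathbf q_t,\mathbf y_t^-\rangle>\ell\,\|\mathbf q_t\|_2\qquad\text{for some }t.$$

Under the null this has probability at most $T\exp(-\ell^2/2)=o(1)$.

*The alternative.* Here $\mathbf Q=\mu\mathbf S_1+\boldsymbol\Delta$ with $\boldsymbol\Delta=\hat{\boldsymbol\Theta}-\mu\mathbf S$. Let $\mathcal E$ be the event that $\|\boldsymbol\Delta\|_F^2\le N^{-5\eta}\Psi$ and all $m_t\le s/k_1$. Its probability is at least $1/3-o(1)$.

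The algorithm's input depends on the blocks only through their sum. So the blocks are exchangeable given $\boldsymbol\Delta$ and $\mathcal E$. Also $\mathbb E\|\mathbf S\|_F^2\le2\rho k_1k_2$, because $\rho k_1k_2\le pT$. For $t$ uniform in $\mathcal J_1$, exchangeability, the Cauchy–Schwarz inequality and (5) give

$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\boldsymbol\Delta_t\|_2^2\big]=\frac1{\rho k_2}\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_jm_j\|\boldsymbol\Delta_j\|_2^2\Big]\le32k_1^2N^{-\eta},$$

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{i\in\mathcal I_1}|\Delta_{it}|\Big]=\frac1{\rho k_2}\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{i,j}S_{ij}|\Delta_{ij}|\Big]\le4k_1N^{-3\eta/2}.$$

By Markov's inequality, with probability at least $1/3-o(1)$ we have

$$\|\mathbf q_t\|_2\le2k_1N^{-\eta/4}\qquad\text{and}\qquad\sum_{i\in\mathcal I_1}Q_{it}\ge\mu k_1/2.$$

In that case $\langle\mathbf q_t,\mathbf y_t^-\rangle/\|\mathbf q_t\|_2$ is conditionally Gaussian, with variance one and mean at least $\mu^2N^{\eta/4}/4\gg\ell$. The two error probabilities sum to at most $2/3+o(1)$, which contradicts Conjecture 1. □

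**Proof of Theorem 3.** Suppose that a polynomial-time estimator has the stated risk. Since $\Phi\le\Phi_0+\Psi$, Theorem 2 forces $\Psi\ge\Phi_0$, and so $\Phi\le2\Psi$. By Markov's inequality, on every admissible instance

$$\|\hat{\mathbf W}-\mathbf W\|_F^2\le4N^{-\varepsilon}\min\{\Psi/n,T\}\tag{6}$$

with probability at least $1/2$. We now turn $\mathbf Z=\boldsymbol\Theta+\mathbf G$ into regression data.

*Regime (a).* Draw standard Gaussian matrices $\mathbf X_t$. As $n\ge p\ge N^\alpha$, all of them satisfy $\|\mathbf X_t\|\le3\sqrt n$ with probability $1-o(1)$. Put

$$\mathbf y_t=\frac{\mathbf X_t^\top\mathbf z_t+\mathbf g_t'}{3\sqrt n},\qquad\mathbf g_t'\sim\mathcal N(0,\ 9n\mathbf I-\mathbf X_t^\top\mathbf X_t).$$

This is the regression model with $\sigma_t=1$ and $\mathbf W=\boldsymbol\Theta/(3\sqrt n)$. It is admissible by Lemma 4. By (6), $3\sqrt n\,\hat{\mathbf W}$ estimates $\boldsymbol\Theta$ with squared error at most $36N^{-\varepsilon}\Psi$. This contradicts Lemma 5.

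*Regime (b).* Put $a^2=N^{-3\eta}\min\{1/n,T/\Psi\}$ and draw $\mathbf y_t\sim\mathcal N(0,\mathbf I_n)$. With probability $1-o(1)$, we have $a\|\mathbf y_t\|_2\le1$ for all $t$. With fresh Gaussian matrices $\mathbf G_t'$, put

$$\mathbf X_t=a\,\mathbf z_t\mathbf y_t^\top+\mathbf G_t'\,(\mathbf I-a^2\mathbf y_t\mathbf y_t^\top)^{1/2}.$$

Given $\mathbf y_t$ and $\boldsymbol\Theta$, the matrix $\mathbf X_t-a\boldsymbol\theta_t\mathbf y_t^\top$ is standard Gaussian. So the data follow the regression model with

$$\boldsymbol\Sigma_t=\mathbf I+a^2\boldsymbol\theta_t\boldsymbol\theta_t^\top,\qquad\mathbf w_t=\frac{a\boldsymbol\theta_t}{1+a^2\|\boldsymbol\theta_t\|_2^2},\qquad\sigma_t^2=\frac1{1+a^2\|\boldsymbol\theta_t\|_2^2}.$$

By Lemma 4, $a^2\|\boldsymbol\theta_t\|_2^2\le N^{-3\eta}$. Hence this is an admissible instance of Design B, and $\|\mathbf W/a-\boldsymbol\Theta\|_F^2\le N^{-6\eta}\Psi$. By (6), $\|\hat{\mathbf W}-\mathbf W\|_F^2/a^2\le4N^{-7\eta}\Psi$. So $\hat{\mathbf W}/a$ estimates $\boldsymbol\Theta$ with squared error at most $N^{-5\eta}\Psi$, with probability at least $1/2-o(1)$. This again contradicts Lemma 5. □

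### 8.4 Proof of Proposition 1

Let $F$ be the penalty. Let $\mathbf W'$ be obtained by projecting each $\mathbf w_t$ onto the range of $\mathbf X_t$. This matrix has zero loss, so

$$F(\hat{\mathbf W})\le F(\mathbf W')\le\big(\lambda_1\sqrt{pT}+\lambda_2\sqrt p\big)\|\mathbf W'\|_F.$$

In the block model, $\|\mathbf W\|_\infty=\|\mathbf W\|_F/\sqrt{sT}$ and $\|\mathbf W\|=\|\mathbf W\|_F/\sqrt r$. By duality,

$$F(\hat{\mathbf W})\ge\big(\lambda_1\sqrt{sT}+\lambda_2\sqrt r\big)\,\langle\hat{\mathbf W},\mathbf W\rangle/\|\mathbf W\|_F.$$

Therefore $\langle\hat{\mathbf W},\mathbf W\rangle/\|\mathbf W\|_F\le\sqrt{p/\min(r,s)}\,\|\mathbf W'\|_F$, whatever the weights are. By rotation invariance, $\mathbb E\|\mathbf W'\|_F^2\le(n/p)\|\mathbf W\|_F^2$. The claim follows from $\|\hat{\mathbf W}-\mathbf W\|_F\ge\|\mathbf W\|_F-\langle\hat{\mathbf W},\mathbf W\rangle/\|\mathbf W\|_F$. □
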